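# Testing nonnegativity in the convolution structure density model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ i.i.d. vectors in $\mathbb R^d$ with density $(1-\alpha)f+\alpha[f\star g]$, where $\alpha\in(0,1]$ and the density $g$ are known. In the generalized deconvolution model $f$ is a probability density, while in the convolution structure density model it may change sign. We ask how negative $f$ must be for the data to tell the two models apart. The negative part is measured in $\mathbb L_p$, $1\le p<\infty$, on a fixed cube. The function $f$ is bounded and belongs to an anisotropic Nikol'skii class in the dense zone, and $g$ satisfies moment and Fourier conditions under which the problem is at most moderately ill-posed. Suppose that, in every direction with a finite norm index, the smoothness is below $2$ and the ill-posedness is below $1/2$. Then the minimax separation rate is of exact order $(n\ln^\gamma n)^{-\beta/(2\beta+1)}$, where $\beta$ is the effective smoothness. Here $\gamma=3$ if all norm indices are finite, $\gamma=3+2/\beta$ for Hölder classes, and $\gamma$ takes explicit intermediate values for mixed classes. The optimal test adapts at no cost to $p$ and to the parameters of the directions with finite index.

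*Keywords:* deconvolution; minimax testing; moment matching; Nikol'skii spaces; positivity; separation rates

## 1. Introduction

**The two models.** Let $Z_1,\dots,Z_n$ be i.i.d. vectors in $\mathbb R^d$ with density
$$\mathfrak p=Tf:=(1-\alpha)f+\alpha[f\star g].$$
Denote by $\mathfrak P$ the set of probability densities, and let $g\in\mathfrak P$. Lepski and Willer [10] consider two models. In the *generalized deconvolution model*, $f\in\mathfrak P$. Each observation is then a draw from $f$ to which, with probability $\alpha$, a noise of density $g$ has been added. In the *convolution structure density model*, $f$ is only required to lie in
$$\mathbb F_g(R)=\{f:\ \|f\|_1\le R,\ Tf\in\mathfrak P\},\qquad R>1 .$$
They obtain lower bounds for estimating $f$ in each model.

We ask whether the observations can decide between the two. This is a goodness-of-fit question: is $\mathfrak p$ a contaminated version of any probability law? For $\alpha=0$ the models coincide, so we take $\alpha\in(0,1]$.

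**The minimax framework.** Let $Q=[0,1]^d$, let $\|\cdot\|_{p,Q}$ be the norm of $\mathbb L_p(Q)$, and put $f_-=\max(-f,0)$. Given a smoothness class $\Sigma$, we test
$$H_0:\ f\in\Sigma\cap\mathfrak P\qquad\text{against}\qquad H_1(\rho):\ f\in\Sigma\cap\mathbb F_g(R),\quad \|f_-\|_{p,Q}\ge\rho .$$
The risk of a possibly randomized test $\Delta$ is
$$\mathcal R_n(\Delta,\rho)=\sup_{H_0}\mathbb P_f(\Delta=1)+\sup_{H_1(\rho)}\mathbb P_f(\Delta=0).$$
We call $\psi_n$ the *separation rate* if, for some constants $c,C>0$, the minimal risk tends to $1$ at $\rho=c\psi_n$ and to $0$ at $\rho=C\psi_n$.

**Overview of the existing results.** The closest work is that of Juditsky and Nemirovski [7]. They test positivity of a Hölder signal on an interval in Gaussian white noise, and show that the $\mathbb L_p$ separation rate equals the estimation rate up to a logarithmic factor. Their bounds do not determine this factor. A similar gap appears in the bounds of Blanchard, Carpentier and Gutzeit [2] for testing the orthant in Euclidean distance.

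Multiscale tests of shape constraints, which are suited to the sup-norm, were developed in [4] and carried over to deconvolution in [12]. Concavity of a distribution function under measurement error is tested in [1]. Adaptive estimation in the present model is treated in [11]. To our knowledge, the exact order of the $\mathbb L_p$ separation rate for positivity, $p<\infty$, has not been found over these classes, even without convolution.

Several of our tools come from the estimation of nonsmooth functionals. Priors with matching moments and unbiased estimation of an approximating function go back to [9] and [3]. Priors with rare large values, which a finite norm index permits, are used in [6]; see also [5]. Wu and Yang [14] exploit the fast growth of Chebyshev polynomials outside their interval, and the function $\cos\sqrt z$ used below is the limit of these polynomials at an endpoint. The main new ingredient is an expansion of this function across scales, with degrees that decrease geometrically. It is what gives the exact logarithm in the Hölder directions.

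Section 2 contains the assumptions and Section 3 the results. Section 4 discusses the restrictions. The theorems are proved in Sections 5 and 6, and the lemmas in the Appendix.

## 2. Definitions and assumptions

**Anisotropic Nikol'skii classes.** Let $\vec\beta,\vec L\in(0,\infty)^d$, $\vec r\in[1,\infty]^d$ and $M>0$, and put $k_j=\lfloor\beta_j\rfloor+1$. Write $\Delta^k_{y,j}$ for the $k$th difference with step $y$ in direction $j$. The class $\Sigma=\mathbb N_{\vec r,d}(\vec\beta,\vec L,M)$ consists of the functions with $\|f\|_\infty\le M$ and, for every $j$,
$$\|f\|_{r_j}\le L_j,\qquad \|\Delta^{k_j}_{y,j}f\|_{r_j}\le L_j|y|^{\beta_j}\quad\forall y\in\mathbb R. \tag{2.1}$$
We assume that $L_j>1$ whenever $r_j=1$, so that $\Sigma$ has room for signed functions of integral one. We call $j$ a *Hölder direction* if $r_j=\infty$.

**Assumptions on the density $g$.** Let $\mathfrak m=1-\alpha+\alpha\check g$, where $\check g$ is the Fourier transform of $g$, and let $W(x)=\prod_j(1+x_j^2)^{-1}$. If $\alpha<1$, put $\mu_1=\dots=\mu_d=0$. If $\alpha=1$, let $\mu_1,\dots,\mu_d$ be positive numbers. For $\mathcal J\subseteq\{1,\dots,d\}$ put $\mathfrak D^{\mathcal J}=\prod_{j\in\mathcal J}\partial/\partial t_j$.

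**Assumption 1.** $\int g/W<\infty$, and $|\mathfrak D^{\mathcal J}\mathfrak m(t)|\le\Upsilon\prod_j(1+t_j^2)^{-\mu_j/2}$ for all $t$ and all $\mathcal J$, including $\mathcal J=\emptyset$.

**Assumption 2.** $|\mathfrak m(t)|\ge\Upsilon_0\prod_j(1+t_j^2)^{-\mu_j/2}$ for all $t$, with $\Upsilon_0>0$.

For $\alpha<1$, Assumption 1 reduces to the moment condition and Assumption 2 is condition (4.4) of [10]. Both then hold for the centered Gaussian and Laplace laws. For $\alpha=1$, both hold for products of Laplace or gamma densities.

## 3. Main results

As in [10], with the dependence on $\alpha$ left implicit, set
$$\frac1\beta=\sum_{j=1}^d\frac{2\mu_j+1}{\beta_j},\qquad \frac1\omega=\sum_{j=1}^d\frac{2\mu_j+1}{\beta_jr_j}.$$
For $I\subseteq\{1,\dots,d\}$ define
$$\gamma(I)=3+2\sum_{j\in I}\frac{2\mu_j+1}{\beta_j},\qquad \psi_n(I)=\big(n\ln^{\gamma(I)}n\big)^{-\frac{\beta}{2\beta+1}} .$$
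Finally, let $I_\infty=\{j:r_j=\infty\}$ and $I_*=I_\infty\cup\{j:\mu_j\ge1/2\}$. Throughout, $\alpha\in(0,1]$, $R>1$ and $1\le p<\infty$.

**Theorem 1.** *Under Assumption 1 there is $c>0$ such that*
$$\lim_{n\to\infty}\ \inf_\Delta\ \mathcal R_n\big(\Delta,c\psi_n(I_*)\big)=1 .$$

**Theorem 2.** *Let Assumption 2 hold. Suppose that $\beta_j<2$ for all $j\notin I_\infty$, and that*
$$p/\omega<2+1/\beta. \tag{3.1}$$
*Then there are a test $\Delta^*$ and a constant $C$ such that*
$$\lim_{n\to\infty}\mathcal R_n\big(\Delta^*,C\psi_n(I_\infty)\big)=0 .$$
*The test depends only on $n,\alpha,g,M$ and $(\beta_j,L_j)_{j\in I_\infty}$. Its first kind error tends to zero uniformly over all densities that are bounded by $M$ and satisfy (2.1) for $j\in I_\infty$.*

**Corollary 1.** *Let Assumptions 1 and 2 and condition (3.1) hold. If $\beta_j<2$ and $\mu_j<1/2$ for every $j$ with $r_j<\infty$, then the separation rate is $\psi_n(I_\infty)$.*

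We comment on these statements.

$1^0$. Condition (3.1) reads $\varkappa_\alpha(p)>0$ in the notation of [10]. It describes the dense zone, which absorbs the tail zone because distances are measured on a cube. It always holds if $p\le\min_jr_j$. The restriction on $\mu_j$ is void when $\alpha<1$.

$2^0$. *Hölder classes.* If all $r_j=\infty$, the corollary places no restriction on $\vec\beta$, $\vec\mu$ or $p$, and the separation rate is
$$\Big(\frac{\ln n}{n}\Big)^{\frac{\beta}{2\beta+1}}\frac1{\ln^2n}.$$
This determines, in our model, the factor that is left open in [7].

$3^0$. *Finite indices.* If all $r_j<\infty$, the rate in the corollary is $(n\ln^3n)^{-\beta/(2\beta+1)}$. The estimation bound of [10] in the dense zone is $n^{-\beta/(2\beta+1)}$, whatever $\vec r$. Testing is therefore strictly easier than estimation. Its rate also depends on $\vec r$, though only through the set of infinite indices.

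$4^0$. *Adaptation.* If all $r_j<\infty$, one test is optimal for all the classes and all the $p$ covered by the corollary, and it needs no smoothness under $H_0$. By contrast, adaptation in $\mathbb L_2$ signal detection costs a power of $\ln\ln n$ [13].

$5^0$. The exponent $\gamma$ has a simple interpretation. At noise level $\sigma$, two laws of local amplitudes on an interval of length $A=\sigma\sqrt{\ln n}$ are indistinguishable when they share about $\ln n$ moments. One of them can then pass the endpoint of the other by $A/\ln^2n$. A Hölder direction must pay for the full amplitude $A$. A direction with finite index pays only for $A/\ln^2n$, because large amplitudes are rare.

## 4. Are the restrictions needed?

Theorem 2 requires smoothness under $H_0$ in the Hölder directions. This requirement cannot be dropped.

**Proposition 1.** *Let $\alpha<1$ and let Assumption 1 hold. Enlarge $H_0$ to all densities bounded by $M$. Then the minimal risk tends to one whenever $\rho=o\big(n^{-(2+d/p)/(4+d)}\big)$.*

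For $p>2$ and large $\beta$, this threshold exceeds $\psi_n(I_\infty)$ by a power of $n$.

We do not know the exact logarithm when a direction with finite index has $\beta_j\ge2$ or $\mu_j\ge1/2$. The first restriction allows us to use a nonnegative kernel in Theorem 2. The second allows nonnegative bumps in Theorem 1, and occurs for the same reason in Theorem 1 of [10]. If only the second fails, our two bounds still differ by no more than a power of $\ln n$. We do not treat the sparse zone, nor upper bounds for distances on all of $\mathbb R^d$.

## 5. Proof of Theorem 1 and Proposition 1

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 5.1. Technical lemmas

The first two lemmas follow the Cauchy-tailed construction of [10], with a hole cut in the baseline density.

**Lemma 1.** *There are a cube $Q_0\subset Q$, a density $f_0$ vanishing on $Q_0$, and $c_1>0$ with the following properties. Let $u$ be supported in $Q_0$ with $\|u\|_\infty\le c_1$, and put $f[u]=(1-\int u)f_0+u$. Then*
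$$Tf[u]\ge\tfrac12Tf_0\ge cW,\qquad f[u]\in\mathbb F_g(R),\qquad \|f[u]\|_\infty\le M,\qquad f[u]_-=u_- .$$
*If in addition $\|\Delta^{k_j}_{y,j}u\|_{r_j}\le c_1|y|^{\beta_j}$ for all $y$ and $j$, then $f[u]\in\Sigma$.*

**Lemma 2.** *Let $\lambda_j\in C_c^\infty(\mathbb R)$. If $\mu_j\ge1/2$, suppose that the moments of $\lambda_j$ of orders $0,\dots,\lceil\mu_j\rceil$ vanish. For $a\in Q$ and $\vec h\in(0,1]^d$ put $\Lambda(x)=\prod_j\lambda_j((x_j-a_j)/h_j)$. Then*
$$\int\frac{\big(T\Lambda-(\int\Lambda)\,Tf_0\big)^2}{Tf_0}\le C\prod_jh_j^{1+2\mu_j}.$$

**Lemma 3.** *For every integer $r\ge1$ there is $C_r$ with the following property. For every integer $K\ge1$ there are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $\{-K^{-2}\}\cup[0,1]$ which have the same first $K$ moments and satisfy*
$$\pi_1(\{-K^{-2}\})\ge1/C_r,\qquad \int|K^2t|^r\,\pi_l(dt)\le C_r,\quad l=0,1 .$$

We also use an elementary bound. If $\|u\|_{r_j}\le a$ and $\|\partial_j^{k_j}u\|_{r_j}\le ah^{-k_j}$, then
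$$\|\Delta^{k_j}_{y,j}u\|_{r_j}\le Ca\min(1,|y|/h)^{k_j}\le Ca\,(|y|/h)^{\beta_j}. \tag{5.1}$$

### 5.2. Construction of a family of functions

Put $I=I_*$, $K=\lceil4\ln n\rceil$, $\delta=c_2\psi_n(I)$ and $A=K^2\delta$. Define
$$h_j^{\beta_j}=C_2A\quad(j\in I),\qquad h_j^{\beta_j}=C_2\delta\quad(j\notin I),\qquad V=\prod_jh_j .$$
We will first take $C_2$ large and then $c_2$ small. The numbers $A$ and $h_j$ tend to zero polynomially fast.

Let $b:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ on $[0.1,0.4]$ and to $1$ on $[0.5,0.9]$. Let $\lambda\ge0$ be smooth, supported in $(0.1,0.4)$, and equal to a positive constant on $[0.2,0.3]$. For $j\notin I$ put $\lambda_j=\lambda$. For $j\in I$ obtain $\lambda_j$ by adding to $\lambda$ a smooth function, supported in $(0.5,0.9)$, which cancels its moments of orders $0,\dots,\lceil\mu_j\rceil$. Multiply the $\lambda_j$ by a small constant so that $|\lambda_j|\le1$.

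Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $Q_0$, and equal to one on a smaller cube $Q_1$. Number the cells $\prod_j[l_jh_j,(l_j+1)h_j]$, $l\in\mathbb Z^d$, contained in $Q_1$ by $i=1,\dots,N$. Then $N\asymp1/V$ and $N\le n$ for large $n$. Let $\Lambda_i(x)=\prod_j\lambda_j(x_j/h_j-l_j)$ be the bump of the $i$th cell. For $t\in[-1,1]^N$ put
$$u_t(x)=A\chi(x)\sum_{j\in I}b(x_j/h_j)+A\sum_{i=1}^Nt_i\Lambda_i(x).$$
Since $\|u_t\|_\infty\le(d+1)A\to0$, Lemma 1 applies to every $u_t$. Fix an integer $r\ge1$ with $r\ge r_j$ for all $j\notin I$. The family has three properties.

(a) *If all $t_i\ge0$, then $u_t\ge0$.* Indeed, at a point where $\Lambda_i<0$, some factor $\lambda_j$ with $j\in I$ is negative. There $b(x_j/h_j)=1$, so the first sum is at least $A$.

(b) *If $t_i=-K^{-2}$, then $u_t\le-c\delta$ on a fraction $10^{-d}$ of the $i$th cell.* This holds where all the rescaled coordinates lie in $[0.2,0.3]$.

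(c) *If $N^{-1}\sum_i|K^2t_i|^r\le2C_r$, then $f[u_t]\in\Sigma$.* For $j\in I$, apply (5.1) to $u_t$ with $a=CA$ and $h=h_j$. For $j\notin I$, apply it to the first sum with $a=CA$ and $h=1$. Apply it to the second sum with $h=h_j$ and
$$a=CA\Big(V\sum_i|t_i|^{r_j}\Big)^{1/r_j}\le C\delta .$$
In both cases $\|\Delta^{k_j}_{y,j}u_t\|_{r_j}\le(C/C_2+o(1))|y|^{\beta_j}$. We fix $C_2$ so large that Lemma 1 applies.

### 5.3. The lower bound

Draw $t$ from $\pi_0^{\otimes N}$ or from $\pi_1^{\otimes N}$. We have $|K^2t_i|^r\le K^{2r}$, and $N$ is at least a positive power of $n$. By Chebyshev's inequality, the condition in (c) therefore holds with probability tending to one under both priors. Under the second prior, at least $N/(2C_r)$ coordinates equal $-K^{-2}$ with probability tending to one.

By (a)–(c), the first prior is asymptotically carried by $H_0$ and the second by $H_1(c\delta)$. It remains to show that the total variation distance between the two mixture laws of the sample tends to zero.

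We change the prior of one coordinate at a time. Fix $i$ and all $t_{i'}$ with $i'\ne i$. Then
$$Tf[u_t]=\mathfrak q+t_iv,\qquad v=A\Big(T\Lambda_i-\big({\textstyle\int}\Lambda_i\big)Tf_0\Big),$$
where $\mathfrak q\ge Tf_0/2$ is a density and $\int v=0$. By Lemma 2, the number $s^2=\int v^2/\mathfrak q$ satisfies
$$ns^2\le CnA^2\prod_jh_j^{1+2\mu_j}\le Cn\,\delta^{2+1/\beta}K^{\gamma(I)+1}\le K/10$$
if $c_2$ is small. Put $\pi=\pi_1-\pi_0$ and $G=\int(\mathfrak q+\tau v)^{\otimes n}\,\pi(d\tau)$. The moments of $\pi$ of orders $0,\dots,K$ vanish, and the others are at most $2$ in absolute value. Hence
$$\int\frac{G^2}{\mathfrak q^{\otimes n}}=\iint(1+\tau\tau's^2)^n\,\pi(d\tau)\pi(d\tau')\le4\sum_{k>K}\frac{(ns^2)^k}{k!}\le4\sum_{k>K}\Big(\frac e{10}\Big)^k\le2e^{-K}.$$
By the Cauchy–Schwarz inequality, one change of prior costs at most $e^{-K/2}\le n^{-2}$ in total variation. The bound survives averaging over the other coordinates. All $N$ changes together cost at most $1/n$, and Theorem 1 follows. ∎

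### 5.4. Proof of Proposition 1

Let $a$ be the center of $Q_1$. Choose $D\to0$ with $nD^{2+d/2}\to0$ and $D^{1+d/(2p)}/\rho\to\infty$. For a small fixed $c_3>0$ put
$$u=c_3\chi(x)\big(|x-a|^2-D\big),\qquad u'=u+c_3D\prod_j\lambda_0\Big(\frac{x_j-a_j}{\sqrt D}\Big),$$
where $\lambda_0\in C_c^\infty(\mathbb R)$ is nonnegative and equals one on $[-1,1]$.

By Lemma 1, $f[u]\in\Sigma\cap\mathbb F_g(R)$ and $\|f[u]_-\|_{p,Q}\asymp D^{1+d/(2p)}$, while $f[u']$ is a density bounded by $M$. By Lemma 2, the $\chi^2$ divergence between $Tf[u']$ and $Tf[u]$ is $O(D^{2+d/2})=o(1/n)$. The two laws of the sample therefore merge in total variation. ∎

## 6. Proof of Theorem 2

In this section $I=I_\infty$. Until Section 6.4, constants depend only on $d,\alpha,g,M$ and $(\beta_j,L_j)_{j\in I}$. Also, until then, $f$ is any function in $\mathbb F_g(R)$ that is bounded by $M$ and satisfies (2.1) for $j\in I$. In particular $\mathfrak p\le M$.

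### 6.1. A technical lemma

Let $\Pi_0,\dots,\Pi_J$ be independent Poisson processes with intensities $\nu_i\mathfrak p$, and let $\Phi_0,\dots,\Phi_J$ be bounded continuous real functions. Put $z_i=\Phi_i\star\mathfrak p$, $z=(z_0,\dots,z_J)$ and
$$R_i(x,y)=\nu_i^{-1}\int\Phi_i(x-w)\Phi_i(y-w)\,\mathfrak p(w)\,dw .$$
Let $U_{i,k}(x)$ be $\nu_i^{-k}$ times the sum of $\prod_{l=1}^k\Phi_i(x-w_l)$ over ordered $k$-tuples of distinct points of $\Pi_i$, with $U_{i,0}=1$. For a power series $F(w)=\sum_kc_kw^k$ in $J+1$ variables with real coefficients, set
$$\widehat F(x)=\sum_kc_k\prod_{i=0}^JU_{i,k_i}(x).$$
This sum is almost surely finite.

**Lemma 4.** *Suppose that $|F(w)|\le C\exp(C|w|^{1/2})$ on $\mathbb C^{J+1}$. Suppose also that $R_i(x,x)\le s_i^2$ on $Q$, and that the operator with kernel $R_i$ on $\mathbb L_2(Q)$ has norm at most $Vs_i^2$, for some $V>0$. Then $\mathbb E\widehat F(x)=F(z(x))$ and*
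$$\operatorname{Var}\int_Q\widehat F\le V\int_Q\mathbf E\,\big|F\big(z_0(x)+s_0\zeta_0,\dots,z_J(x)+s_J\zeta_J\big)\big|^2dx,$$
*where the $\zeta_i$ are independent standard complex Gaussian variables.*

To obtain such processes, draw a Poisson number $N'$ with mean $n/2$. Send each of the first $N'$ observations to $\Pi_i$, $i\ge0$, with probability $2^{-i-1}$. This gives $\nu_i=2^{-i-2}n$. If $N'>n$, the test will accept. That event has probability at most $e^{-cn}$, so we may argue as if the sample were infinite.

### 6.2. The test for a given bandwidth

**Kernels.** Let $\kappa$ be an even Schwartz probability density on $\mathbb R$ with compactly supported Fourier transform. For $j\notin I$ put $\kappa_j=\kappa$. For $j\in I$ put, as in [8],
$$\kappa_j(y)=\sum_{l=1}^{k_j}(-1)^{l+1}\binom{k_j}{l}\frac1l\,\kappa\Big(\frac yl\Big).$$
Let $S_{j,h}$ be convolution with $h^{-1}\kappa_j(\cdot/h)$ in direction $j$. The function $S_{j,h}f-f$ is, up to a constant factor, an average of differences of $f$. Their order is $k_j$ if $j\in I$, and $2$ if $j\notin I$. Since $k_j\le2$ for $j\notin I$, condition (2.1) in any direction $j$ gives
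$$\|S_{j,h}f-f\|_{r_j}\le C(\beta_j)L_jh^{\beta_j}. \tag{6.1}$$

Fix $\vec h\in\{1,\frac12,\frac14,\dots\}^d$ and define
$$V=\prod_jh_j,\qquad \ell=\ln\frac1V,\qquad \sigma^2=\frac1n\prod_jh_j^{-1-2\mu_j},\qquad A=\max\Big(\sigma\sqrt\ell,\ C_3\max_{j\in I}h_j^{\beta_j}\Big).$$
The second entry of the maximum is omitted if $I=\emptyset$. Call $\vec h$ *admissible* if $V\le1/\ln n$ and $A\le1$. Put
$$\bar f=\prod_{j\notin I}S_{j,h_j}f,\qquad \theta_i=\prod_{j\in I}S_{j,\,2^{-i/\beta_j}h_j}\,\bar f,\qquad a_i=2^{-i}A .$$
Note that $f\ge0$ implies $\bar f\ge0$. By (6.1) we can fix $C_3$ so that $|\theta_i-\bar f|\le a_i/3$ for all $i\ge0$. With $z_0=\theta_0$ and $z_i=\theta_i-\theta_{i-1}$, we then have
$$|z_i|\le a_i,\qquad i\ge1. \tag{6.2}$$

Divide the Fourier multiplier of the map $f\mapsto z_i$ by $\mathfrak m$, and let $\Phi_i$ be the inverse transform of the result. Then $z_i=\Phi_i\star\mathfrak p$. Assumption 2 gives
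$$\|\Phi_i\|_2^2\le C2^{Ci}n\sigma^2,\qquad \|\check\Phi_i\|_\infty^2\le C2^{Ci}n\sigma^2V,\qquad \|\Phi_0\|_\infty\le Cn\sigma^2. \tag{6.3}$$
Since $\mathfrak p\le M$, the first two bounds and Plancherel's theorem show that the conditions on $R_i$ in Lemma 4 hold with
$$s_i=C2^{Ci}\sigma. \tag{6.4}$$

**The functional.** Let $\varepsilon\in(0,1/2)$ be a constant to be chosen below. For large $n$, take an integer $J\ge1$ such that $K=2^{J/2}$ lies in $[\varepsilon\ell,2\varepsilon\ell)$. Put
$$\delta=a_J=A/K^2,\qquad P(w)=\cos\sqrt{w/\delta}.$$
The function $P$ is entire. It is bounded by one on $[0,\infty)$ and equals $\cosh\sqrt{|w|/\delta}$ on the negative half-line. Since $|\operatorname{Im}\sqrt w|^2=(|w|-\operatorname{Re}w)/2$, we have
$$|P(\theta+w)|\le\exp\Big(\sqrt{\theta_-/\delta}+\sqrt{|w|/\delta}\Big),\qquad \theta\in\mathbb R,\ w\in\mathbb C. \tag{6.5}$$

Let $G(w_0,\dots,w_J)=P(w_0+\dots+w_J)$. For $1\le i\le J$, let $\mathcal T_i$ truncate the Taylor series in $w_i$ at degree
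$$K_i=\big\lceil12\cdot2^{(J-i)/2}\big\rceil\le13K2^{-i/2}.$$
Define $F=\mathcal T_1\cdots\mathcal T_JG$.

**The decision.** Let $\hat\theta_0(x)=n^{-1}\sum_{l=1}^n\Phi_0(x-Z_l)$. The test $\Delta_{\vec h}$ rejects if
$$\inf_Q\hat\theta_0<-(1+C_4)A\qquad\text{or}\qquad\int_Q\widehat F>3,$$
where $C_4$ is the constant in (6.8) below.

### 6.3. Analysis of this test

**Proposition 2.** *One can choose $\varepsilon$ so that the following holds for large $n$ and all admissible $\vec h$. If $f\ge0$, then $\mathbb P_f(\Delta_{\vec h}=1)\le2\sqrt V$. If*
$$\int_Q\exp\sqrt{\bar f_-/\delta}>41, \tag{6.6}$$
*then $\mathbb P_f(\Delta_{\vec h}=0)\le2\sqrt V$.*

*Proof.* $1^0$. *Truncation.* Let $\varphi$ be entire and bounded by $B$ on the circle $|w|=2a_i$. Cauchy's estimates give
$$|\mathcal T_i\varphi(w)|\le2B\big(1\vee|w|/a_i\big)^{K_i}\ \ \text{for all }w,\qquad |\varphi(w)-\mathcal T_i\varphi(w)|\le2^{-K_i}B\ \ \text{for }|w|\le a_i. \tag{6.7}$$
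Write
$$G-F=\sum_{i=1}^J(\mathrm{Id}-\mathcal T_i)\,\mathcal T_{i+1}\cdots\mathcal T_JG,$$
and evaluate this at $z(x)$. In the $i$th term the first $i$ variables are not expanded. Their sum is $\theta_{i-1}$, and $\theta_{i-1}\ge\theta_J-2a_i$ by (6.2). The radii of the circles in the other variables add up to at most $4a_i$.

Put $y=\sqrt{a_i/\delta}=2^{(J-i)/2}\ge1$ and $E=\exp\sqrt{(\theta_J)_-/\delta}$. By (6.2), (6.5) and (6.7), the $i$th term is at most
$$2^{-K_i}\,2^{J-i}\,e^{4y}E\le\frac{E}{16y^2}.$$
Here we used $K_i\ge12y$ and $16y^4e^{4y}\le e^{8y}\le2^{12y}$. Summing over $i$ gives $|F(z)-P(\theta_J)|\le E/8$.

If $f\ge0$, then $\theta_J\ge-\delta$, and so $\int_QF(z)\le\cosh1+e/8<2$.

For any $f$ we have $F(z)\ge\frac38E-\frac32$ and $E\ge e^{-1}\exp\sqrt{\bar f_-/\delta}$. Hence (6.6) implies $\int_QF(z)>4$.

$2^0$. *Uniform deviations.* Let $\xi=\hat\theta_0-\theta_0$. The functions $h_j\partial_j\Phi_0$ obey the same bounds (6.3) as $\Phi_0$. By the moment form of Bernstein's inequality, the variables $\xi(x)$ and $h_j\partial_j\xi(x)$ have $\mathbb L_\ell(\mathbb P_f)$-norms at most $C(\sigma\sqrt\ell+\sigma^2\ell)\le CA$.

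Tile $Q$ by $1/V$ boxes with sides $h_j$ and apply Morrey's inequality on each rescaled box. For $\ell\ge d+1$ this gives
$$\mathbb E\sup_Q|\xi|^\ell\le V^{-1}(CA)^\ell=(eCA)^\ell .$$
By Markov's inequality, for a suitable constant $C_4$,
$$\mathbb P_f\Big(\sup_Q|\xi|>C_4A\Big)\le e^{-\ell}=V. \tag{6.8}$$

$3^0$. *Variance.* Suppose that
$$\inf_Q\theta_0\ge-(1+2C_4)A. \tag{6.9}$$
Then $\sqrt{(\theta_0)_-/\delta}\le CK$ on $Q$. By (6.2), (6.5) and (6.7),
$$\big|F(z_0+s_0\zeta_0,\dots,z_J+s_J\zeta_J)\big|\le\exp\Big(CK+\sqrt{s_0|\zeta_0|/\delta}\Big)\prod_{i=1}^J2\Big(1+\frac{s_i|\zeta_i|}{a_i}\Big)^{K_i}.$$
From (6.4), $\sigma\le A/\sqrt\ell$ and $K\le\ell$, we get
$$s_0/\delta\le CK^{3/2},\qquad s_i/a_i\le C2^{Ci}K^{-1/2}.$$
Young's inequality gives $2\sqrt{s_0|\zeta_0|/\delta}\le|\zeta_0|^2/2+CK$, and $\mathbf Ee^{|\zeta_0|^2/2}=2$. Since $\mathbf E|\zeta_i|^{2k}=k!\le k^k$, we also have
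$$\mathbf E\Big(1+\frac{s_i|\zeta_i|}{a_i}\Big)^{2K_i}\le\Big(1+\frac{s_i\sqrt{K_i}}{a_i}\Big)^{2K_i}\le e^{CiK_i}.$$
The geometric decay of the degrees gives $\sum_iiK_i\le CK$. Lemma 4 therefore yields
$$\operatorname{Var}\int_Q\widehat F\le Ve^{CK}\le V^{1-2C\varepsilon},$$
with $C$ independent of $\varepsilon$. We fix $\varepsilon$ so that the right-hand side is at most $\sqrt V$.

$4^0$. *Conclusion.* If $f\ge0$, then $\theta_0\ge-A$. By (6.8), the first rejection event has probability at most $V$. Condition (6.9) holds, so by $1^0$, $3^0$ and Chebyshev's inequality the second event has probability at most $\sqrt V$.

Now assume (6.6). If (6.9) fails, the first event has probability at least $1-V$. If (6.9) holds, the second has probability at least $1-\sqrt V$. ∎

### 6.4. End of the proof

Let $\Delta^*$ reject when $\Delta_{\vec h}$ rejects for some admissible $\vec h$. The sum of $\sqrt V$ over dyadic bandwidths with $V\le1/\ln n$ tends to zero. This proves the assertion on the first kind error.

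Write $\psi=\psi_n(I)$. By Proposition 2, it remains to prove the following deterministic statement: if $f\in\Sigma$ and (6.6) fails for every admissible $\vec h$, then $\|f_-\|_{p,Q}\le C\psi$.

By (3.1) we can choose $q>p$ and $\eta\in(0,1)$ such that
$$\frac q\omega+\eta\Big(2+\frac1\beta\Big)\le2+\frac1\beta .$$
For $1\le u\le M/\psi$ put $v=u\psi$, and choose dyadic bandwidths with
$$h_j^{\beta_j}\asymp v\,u^{-\eta}\ln^2n\quad(j\in I),\qquad h_j^{\beta_j}\asymp v\,u^{-q/r_j}\quad(j\notin I).$$
Uniformly in $u$, each $h_j$ lies between two negative powers of $n$. Thus $\ell\asymp\ln n$. Using $n\psi^{2+1/\beta}\ln^{\gamma(I)}n=1$, we find
$$\sigma^2\le Cv^2\ln^3n\;\cdot\;u^{-2-1/\beta+q/\omega+\eta/\beta}\le Cv^2u^{-2\eta}\ln^3n .$$
Hence $A\le Cvu^{-\eta}\ln^2n$, which tends to zero uniformly in $u$. The bandwidth is therefore admissible, and $\delta\le Cvu^{-\eta}$. Since (6.6) fails,
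$$\big|\{x\in Q:\bar f(x)<-v\}\big|\le41\exp(-cu^{\eta/2})\le Cu^{-q}.$$

Next, $\bar f-f$ is a telescoping sum over $j\notin I$. By (6.1), its $j$th term has $\mathbb L_{r_j}$-norm at most $Ch_j^{\beta_j}$. Markov's inequality gives
$$\big|\{|\bar f-f|>v\}\big|\le C\sum_{j\notin I}\big(h_j^{\beta_j}/v\big)^{r_j}\le Cu^{-q}.$$
We conclude that $|\{x\in Q:f_-(x)>2u\psi\}|\le Cu^{-q}$. This also holds for $u>M/\psi$, when the set is empty. Since $q>p$,
$$\|f_-\|_{p,Q}^p\le C\psi^p\Big(1+\int_1^\infty u^{p-1-q}\,du\Big)\le C\psi^p .$$
Theorem 2 is proved. Corollary 1 follows because $I_*=I_\infty$ under its assumptions. ∎

## Appendix

### A.1. Proof of Lemma 1

Choose a cube $Q'\subset Q$ so small that $\int_{x-Q'}g\le1/4$ for all $x$, and a smaller concentric cube $Q_0$. Let $\chi_0:\mathbb R^d\to[0,1]$ be smooth, supported in $Q'$ and equal to one on $Q_0$. Let $f_0$ be the density proportional to $W(x/s)(1-\chi_0(x))$.

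As $s\to\infty$, we have $\|f_0\|_r\to0$ for $r>1$, and $\|\partial_j^{k_j}f_0\|_r\to0$ for $r\ge1$. By (5.1) we can fix $s$ so that $f_0$ satisfies all the inequalities defining $\Sigma$ with strictly smaller constants. For $r_j=1$ this uses $L_j>1$.

Take a bounded cube $B$ with $\int_Bg\ge1/2$. Since $f_0\ge cW$ outside $Q'$,
$$Tf_0(x)\ge c\int_{B\setminus(x-Q')}W(x-y)g(y)\,dy\ge cW(x).$$
The moment condition gives $g\star1_Q\le CW$, so that $|Tu|\le C\|u\|_\infty W$. Also $\int f[u]=1$ and $\|f[u]\|_1\le1+2\|u\|_\infty$. All the assertions follow for $c_1$ small. ∎

### A.2. Proof of Lemma 2

We have $Tf_0\ge cW$ and $(\int\Lambda)^2=(\int T\Lambda)^2\le C\int(T\Lambda)^2/W$. It thus suffices to bound $\int(T\Lambda)^2/W$. We may assume $a=0$, since $W(x+a)\asymp W(x)$. By Plancherel's theorem,
$$\int(T\Lambda)^2/W=C\sum_{\mathcal J}\big\|\mathfrak D^{\mathcal J}(\mathfrak m\check\Lambda)\big\|_2^2 .$$
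By Leibniz's rule, Assumption 1 and $h_j\le1$, this is at most
$$C\prod_jh_j^{1+2\mu_j}\int\big(|\check\lambda_j(y)|^2+|\check\lambda_j'(y)|^2\big)|y|^{-2\mu_j}\,dy .$$
The last integral converges if $\mu_j<1/2$. Otherwise it converges because $\check\lambda_j$ and $\check\lambda_j'$ are $O(|y|^{\mu_j})$ at the origin. ∎

### A.3. Proof of Lemma 3

Let $\varphi$ be a real polynomial of degree at most $K$ with $|\varphi(x)|\le(1+K^2x)^r$ on $[0,1]$. The function
$$\Psi(y)=\varphi(\sin^2y)\Big(\frac{\sin Ky}{K\sin y}\Big)^{2r}$$
is a trigonometric polynomial of degree at most $2(1+r)K$, and it is bounded by $2^r$ on $\mathbb R$. Therefore $|\Psi(i\eta)|\le2^re^{2(1+r)K\eta}$ for $\eta>0$.

Take $\eta$ with $\sinh\eta=1/K$. Then $\eta\le1/K$ and $\sinh K\eta\ge K\sinh\eta$. Hence
$$|\varphi(-K^{-2})|\le B_r:=2^re^{2+2r}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$ such that $\int(1+K^2x)^r\,d|\nu|\le B_r$ and $\int\varphi\,d\nu=\varphi(-K^{-2})$ for all polynomials $\varphi$ of degree at most $K$.

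Put $\varsigma=\nu_+([0,1])=1+\nu_-([0,1])\in[1,B_r]$. Let $\pi_0=\nu_+/\varsigma$, and let $\pi_1$ be $\varsigma^{-1}$ times the sum of $\nu_-$ and the unit mass at $-K^{-2}$. These measures have the required properties with $C_r=1+B_r$. ∎

### A.4. Proof of Lemma 4

The generating function of the $U_{i,k}$ is
$$\sum_k\frac{\tau^k}{k!}U_{i,k}(x)=\prod_{w\in\Pi_i}\Big(1+\frac{\tau\,\Phi_i(x-w)}{\nu_i}\Big).$$
By the exponential formula for Poisson processes, the product of its values at $(\tau,x)$ and $(\tau',y)$ has expectation $\exp\{\tau z_i(x)+\tau'z_i(y)+\tau\tau'R_i(x,y)\}$. Comparing coefficients gives, for polynomial $F$, that $\mathbb E\widehat F=F(z)$ and
$$\operatorname{Cov}\big(\widehat F(x),\widehat F(y)\big)=\sum_{k\ne0}\frac{\partial^kF(z(x))\,\partial^kF(z(y))}{k!}\prod_iR_i(x,y)^{k_i}.$$
These identities extend to our $F$ by dominated convergence. Indeed, $\sum_k|c_k|w^k$ satisfies a growth bound of the same form, so the corresponding series with $|c_k|$ and $|\Phi_i|$ converge.

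Fix $k\ne0$ and choose $i$ with $k_i\ge1$. The last product equals $R_i(x,y)B(x,y)$, where $B$ is positive semidefinite and $B(x,x)\le s^{2k}/s_i^2$, with $s^{2k}=\prod_ls_l^{2k_l}$. Write $B(x,y)=\langle e(x),e(y)\rangle$ in a Hilbert space, and apply the operator bound for $R_i$ to each coordinate. For every real $\varphi\in\mathbb L_2(Q)$ this gives
$$\iint_{Q\times Q}\varphi(x)\varphi(y)R_i(x,y)B(x,y)\,dx\,dy\le Vs^{2k}\int_Q\varphi^2 .$$
Take $\varphi=\partial^kF(z(\cdot))$ and sum over $k$. The lemma follows from the identity
$$\sum_k\frac{|\partial^kF(z)|^2s^{2k}}{k!}=\mathbf E\,\big|F(z_0+s_0\zeta_0,\dots,z_J+s_J\zeta_J)\big|^2 .\qquad∎$$
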